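# The Sample Size Needed to Detect a Rank Canonical Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust rank canonical correlation analysis (RRCCA) uses Kendall's τ to measure and test the association between right-censored vectors of dimensions $p\ge q$. Its existing theory requires more than $p^2$ subjects, and bounds the within-block eigenvalues only from below. We keep this eigenvalue condition, and assume independent censoring with a known positive lower bound on the follow-up probability. For $\rho$ below a constant, we show that the sample size needed to distinguish independence from a rank canonical correlation of at least $\rho$ has exact order
$$\max\{(pq)^{1/2}/\rho^{2},\;p^{2/3}q^{1/3}/\rho^{4/3}\}.$$
The first term is the known lower bound. The second is larger when $p/q>\rho^{-4}$, and is necessary even for uncensored normal data, where unknown factors can conceal the signal. A permutation test attains the bound for arbitrary lifetime distributions with continuous margins, with no logarithmic loss. We also find the exact order when an upper bound on the eigenvalues is added.

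**Key words and phrases:** Canonical correlation analysis; Kendall's τ correlation; Minimax testing; Permutation test; Right-censoring.

## 1. Introduction

The first canonical correlation of Hotelling (1936) is the largest correlation between linear combinations of two random vectors. He, Zhou and Zou (2024) carried this notion over to right-censored data. Their robust rank canonical correlation analysis (RRCCA) replaces covariances by Kendall's τ correlations, estimated with inverse probability of censoring weights. For dimensions $p\ge q$, their consistency theorem requires $p^2\log(np^2)=o(n)$. They also base a permutation test of independence on the first rank canonical correlation $\tau^c$, and study its power by simulation. Survival studies often have many covariates and few event times, so it matters how small $n$ can be for such a test.

For uncensored data, high-dimensional independence tests have been developed by Yang and Pan (2015), Bodnar et al. (2019) and Li (2026), among others. The closest lower bound that we know of is due to Ramdas et al. (2016). Using normal vectors with identity within-block covariances, they show that a correlation of size $\rho$ requires $n\gtrsim(pq)^{1/2}/\rho^2$. They leave open whether this is tight in general. For $q=1$, $p\ge n$ and a well-conditioned normal design, the corresponding rate is attained (Verzelen and Gassiat, 2018, Theorem 2.1).

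The condition of He et al. (2024) bounds the within-block eigenvalues from below but not from above. Because a Kendall matrix has trace $p$, it may then have about $n$ eigenvalues of order $p/n$. We show that this changes the answer. Under their eigenvalue condition, with independent censoring, sufficient follow-up and $\rho$ below a constant, the necessary and sufficient sample size has order
$$\max\left\{\frac{(pq)^{1/2}}{\rho^2},\ \frac{p^{2/3}q^{1/3}}{\rho^{4/3}}\right\}.\tag{1.1}$$
Thus, for testing with fixed $q$ and $\rho$, the exponent of $p$ can be lowered from $2$ to $2/3$, and no further.

Expression (1.1) is known from a different problem. It is the sample complexity of testing independence in a $p\times q$ contingency table against alternatives at total variation distance $\rho$ (Diakonikolas and Kane, 2016; see also Batu et al., 2001). We borrow three ideas from that literature: hiding a signal behind about $n$ heavy components, flattening such components with part of the sample, and treating an unusually large second moment as evidence against the null. The discrete arguments rely on cell counts, which have no counterpart here. Our lower bound instead shows that a Wishart matrix masks a rank-one shift correlated with the responses. Our upper bound uses ridge whitening.

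Section 2 recalls the RRCCA, and Section 3 constructs the test. The two bounds are stated in Section 4. Section 5 gives an example in which the RRCCA test fails with $n$ proportional to $p$, and Section 6 lists some remaining questions. The theorems are proved in the Appendix.

## 2. A Brief Review of RRCCA

Let $\widetilde X\in\mathbb R^p$ and $\widetilde Y\in\mathbb R^q$ have continuous margins, with $p\ge q\ge1$. We call their components lifetimes, although some may be covariates. For an independent copy $(\widetilde X',\widetilde Y')$, define the coordinatewise signs $s_X=\operatorname{sgn}(\widetilde X-\widetilde X')$ and $s_Y=\operatorname{sgn}(\widetilde Y-\widetilde Y')$. The Kendall matrices are
$$S_{XX}=E(s_Xs_X^T),\qquad S_{XY}=E(s_Xs_Y^T),\qquad S_{YY}=E(s_Ys_Y^T),$$
and the first rank canonical correlation is
$$\tau^c=\max_{a,b}\frac{a^TS_{XY}b}{(a^TS_{XX}a)^{1/2}(b^TS_{YY}b)^{1/2}}.\tag{2.1}$$
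The maximum is over vectors for which the denominator is positive.

The censoring variables $C_1,\dots,C_p,D_1,\dots,D_q$ take values in $(-\infty,\infty]$. We assume that they are mutually independent, and independent of $(\widetilde X,\widetilde Y)$. Their distributions are unknown. For each of $n$ independent and identically distributed (i.i.d.) subjects, we observe $X_k=\min(\widetilde X_k,C_k)$ and $\delta_k=I(\widetilde X_k\le C_k)$, and likewise for $\widetilde Y$.

The RRCCA statistic $\widehat\tau^c$ is (2.1) evaluated at weighted sample Kendall matrices. Without censoring, these are the ordinary sample Kendall matrices.

## 3. Methodology

Let $n\ge10$ and $N=\lfloor n/5\rfloor$. We form three disjoint folds. The first contains $N$ subjects, and the second and third each contain $N$ disjoint pairs of subjects. Besides its level $\alpha$, the test uses only a lower bound $\nu$ on the follow-up probability, specified in Condition (C2) below.

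### 3.1 Weighted sign vectors

Let $G_k(t)=\Pr(C_k\ge t)$, let $\widehat G_k$ be its left-continuous Kaplan–Meier estimator from the first fold, and put $\overline G_k=\max(\widehat G_k,\nu/2)$. For a pair of subjects, one of them marked by a prime, define $x\in\mathbb R^p$ to have $k$th coordinate
$$\frac{\delta_k'\,I(X_k\ge X_k')}{\overline G_k(X_k')^2}-\frac{\delta_k\,I(X_k'\ge X_k)}{\overline G_k(X_k)^2}.\tag{3.1}$$
Define $y\in\mathbb R^q$ in the same way. The squared weights are those of Song et al. (2014) and He et al. (2024). With $B=16/\nu^4$, we have $\|x\|^2\le Bp$ and $\|y\|^2\le Bq$.

### 3.2 A whitened permutation test

Summing over the pairs in the second fold, set
$$A_X=\Big(I_p+\frac{\sum xx^T}{N+Bp}\Big)^{-1},\qquad A_Y=\Big(I_q+\frac{\sum yy^T}{N+Bq}\Big)^{-1}.$$
Let $(x_i,y_i)$, $i=1,\dots,N$, come from the third fold, and put $K_{ij}=x_i^TA_Xx_j$ and $L_{ij}=y_i^TA_Yy_j$. Our statistic is
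$$T=\binom N2U_1^2+U_2,\qquad U_r=\binom N2^{-1}\sum_{i<j}(K_{ij}L_{ij})^r.$$
Here $U_1$ estimates the squared norm of a whitened version of $S_{XY}$. Without a distributional model, its variance can be much larger under an alternative than under the null. The term $U_2$ detects those alternatives.

Let $T^*$ be the statistic obtained by permuting the $y_i$ uniformly at random and multiplying them by independent uniform signs. We reject independence if $\Pr(T^*\ge T\mid\text{data})\le\alpha$.

Write $\overline K$ and $\overline L$ for the averages of $K_{ij}^2$ and $L_{ij}^2$ over $i<j$. Averaging first over the signs and then over the permutation gives $E(T^*\mid\text{data})=2\overline K\,\overline L$. By Markov's inequality, the test rejects whenever
$$T>2\overline K\,\overline L/\alpha.\tag{3.2}$$
Bounding a permutation critical value by moments in this way follows Kim et al. (2022). Rule (3.2) needs no resampling, and Theorem 2 below holds for it as well.

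## 4. Theory

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Fix $\kappa\in(0,1)$, $\omega>0$ and $\nu\in(0,1]$, and let $\Lambda\in[1,p]$. We use three conditions.

**(C1)** $\min\{\lambda_{\min}(S_{XX}),\lambda_{\min}(S_{YY})\}\ge\kappa$ and $\|S_{XY}\|\le1/\omega$.

**(C2)** $G_k(\widetilde X_k)\ge\nu$ almost surely for every $k$, and likewise for $\widetilde Y$.

**(C3)** $\lambda_{\max}(S_{XX})\le\Lambda$.

Condition (C1) is that of He et al. (2024). Their second condition places an atom at the end of follow-up. Our (C2) holds if these atoms have mass at least $\nu$ and follow-up covers the lifetimes. Some such addition is needed, since otherwise follow-up could end before any event occurs. Condition (C3) is vacuous when $\Lambda=p$, which is the main case.

Among the laws satisfying (C1)–(C3), let $\mathcal P_0$ contain those with $\widetilde X$ independent of $\widetilde Y$, and let $\mathcal P_1(\rho)$ contain those with $\tau^c\ge\rho$. Define
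$$n^*=\max\left[\frac{(pq)^{1/2}}{\rho^2},\ \min\left\{\frac{(\Lambda pq)^{1/2}}{\rho^2},\ \frac{p^{2/3}q^{1/3}}{\rho^{4/3}}\right\}\right].$$
When $\Lambda=p$, this equals (1.1).

**Theorem 1.** *Let $\epsilon\in(0,1)$. There are $c_0,\rho_0>0$, depending only on $(\epsilon,\kappa,\omega)$, such that if $0<\rho\le\rho_0$ and $n\le c_0n^*$, then every test $\psi$ satisfies*
$$\sup_{\mathcal P_0}E\psi+\sup_{\mathcal P_1(\rho)}E(1-\psi)\ge1-\epsilon.$$
*This remains true when both suprema are restricted to uncensored normal laws.*

**Theorem 2.** *Let $\alpha,\epsilon\in(0,1)$. The test of Section 3 has level at most $\alpha$ under independence. There is $M_0$, depending only on $(\alpha,\epsilon,\kappa,\nu)$, such that if $0<\rho\le1$ and $n\ge M_0n^*$, then its power is at least $1-\epsilon$ throughout $\mathcal P_1(\rho)$.*

For $\rho\le\rho_0$, the two theorems determine the required sample size up to constants, for all $p$, $q$ and $\Lambda$. The test does not need to know $\rho$, $\kappa$ or $\Lambda$.

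**Remark 1.** The extra term in (1.1) is the cost of not knowing the within-block matrices. Suppose they are known and there is no censoring. Take $x=s_X$, $y=s_Y$, $A_X=S_{XX}^{-1}$ and $A_Y=S_{YY}^{-1}$. Then $E\overline K=p$ and $E\overline L=q$, and Lemma 4 applies with $b_0=pq/\kappa^2$ and $\vartheta\ge\rho^2$. By (3.2), a sample size of order $(pq)^{1/2}/\rho^2$ suffices.

**Remark 2.** The lower bound also applies to classical canonical correlation analysis. The Pearson correlation matrices in its proof satisfy (C1) and (C3), and the alternatives have Pearson canonical correlation at least $\rho$.

## 5. An Example

The RRCCA permutation test does not attain $n^*$, even for uncensored data with identity Kendall matrices. In the following example the sample version of $S_{XX}$ is singular, so we define $\widehat\tau^c$ through (2.1).

**Proposition 1.** *Let $p$ be even, $q=2$ and $2\le n\le p/2$. There is an uncensored law with $S_{XX}=I_p$, $S_{YY}=I_2$ and $\tau^c=1$ under which the permutation p-value of $\widehat\tau^c$ equals one with probability at least $1-2^{n-p/2}-2^{1-n}$.*

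*Proof.* For $j\le p/2$, let $b_j$ be Bernoulli$(1/2)$ and $u_j$ uniform on $(0,1/3)$, all independent. Put $\widetilde X_{2j-1}=b_j+u_j$, $\widetilde X_{2j}=b_j-u_j$ and $\widetilde Y=(\widetilde X_1,\widetilde X_2)$. The two signs in the $j$th block agree if $b_j\ne b_j'$, and are opposite otherwise. This gives the stated population values, and shows that the two signs sum to $2(b_j-b_j')$.

The $n\times(p/2)$ matrix of sampled $b_j$ has rank $n$ modulo 2, and hence over $\mathbb R$, except with probability at most $2^{n-p/2}$. Its first column is constant with probability $2^{1-n}$. Outside these events, every permutation of the first column is a nonconstant linear combination of the columns. After any permutation of the $Y$-data, the sum of the two $Y$-signs is therefore not identically zero, and equals one linear combination of the $X$-signs on all pairs. Hence $\widehat\tau^c=1$ for every permutation. □

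With $n=\lfloor p/4\rfloor$, the power of the RRCCA test tends to zero, although $\widetilde Y$ is a subvector of $\widetilde X$. By Theorem 2 with $\Lambda=1$, our test detects this law with $O(p^{1/2})$ subjects.

## 6. Conclusion

Under (C1) and (C2), we have found the order of the sample size needed to detect a rank canonical correlation of size $\rho\le\rho_0$. Censoring and the absence of a distributional model cost only constant factors, whereas unknown within-block correlation changes the exponent of $p$.

The constants are not optimized, and we have not determined their sharp dependence on $\kappa$ and $\nu$. Our null hypothesis is independence. Testing the larger null $\tau^c=0$, or allowing a censoring time shared by the two blocks, would require a different calibration.

## A. Appendix

Put $h_n=\max\{1,\min(\Lambda,p/n)\}$. For $c_0\le1\le M_0$, the definition of $n^*$ gives
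$$n\le c_0n^*\ \Rightarrow\ n^2\rho^4\le c_0^2\,pqh_n,\qquad n\ge M_0n^*\ \Rightarrow\ n^2\rho^4\ge M_0^2\,pqh_n.\tag{A.1}$$

### A.1 The lower bound

We use three standard facts.

(F1) A normal vector with correlation matrix $R$ has Kendall matrix $(2/\pi)\arcsin[R]$, with the function applied entrywise.

(F2) For a $k\times l$ standard normal matrix with $k\ge l$, and $r>0$, the largest singular value exceeds $\sqrt k+\sqrt l+r$ with probability at most $e^{-r^2/2}$. The same bound holds for the probability that the smallest is below $\sqrt k-\sqrt l-r$ (Davidson and Szarek, 2001, Theorem II.13).

(F3) If $v,v'$ are independent and uniform on $\{\pm q^{-1/2}\}^q$, then $E\exp\{sq(v^Tv')^2\}\le(1-2s)^{-1/2}$ for $0\le s<1/2$. Indeed, the even moments of $\sqrt q\,v^Tv'$ are at most those of a standard normal variable.

That Wishart noise masks a fixed rank-one shift is known in differential privacy (Sheffet, 2019). The next lemma treats a shift whose direction is random within the span of the observed responses. It allows the squared size of the shift to be larger by the factor $\min(n,q)$.

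**Lemma 1.** *Let $W$ be an $n\times n$ standard Wishart matrix with $m\ge16n$ degrees of freedom, $\mathbb Y$ an $n\times q$ standard normal matrix, and $v$ uniform on $\{\pm q^{-1/2}\}^q$, all independent. Put $g=\mathbb Yv$. For $t\ge0$ and $\ell\ge1$, let*
$$s=\frac{64\ell^2t^2n^2}{m\min(n,q)},\qquad\eta=\frac1\ell+e^{-m/32}.$$
*If $s<1/2$, the total variation distance between the laws of $(W,\mathbb Y)$ and $(W+tgg^T,\mathbb Y)$ is at most $\eta+\{2s/(1-2s)+2\eta\}^{1/2}$.*

*Proof of Lemma 1.* By (F2) and Markov's inequality, the event $\{W\succeq(m/4)I,\ \|g\|^2\le\ell n\}$ has probability at least $1-\eta$. Restrict the second law to this event. Its density with respect to the first law is then
$$\mathcal R(w,\mathbb Y)=E_v\left[\frac{f(w-P)}{f(w)}\,I\{w-P\succeq(m/4)I,\ \|g\|^2\le\ell n\}\right],$$
where $P=tgg^T$ and $f(w)\propto(\det w)^{(m-n-1)/2}e^{-\operatorname{tr}(w)/2}$ is the Wishart density. Writing $E_0$ for expectation under the first law, we have $E_0\mathcal R\ge1-\eta$. The distance is at most $\eta+\{E_0(\mathcal R-1)^2\}^{1/2}$. It therefore suffices to prove that $E_0\mathcal R^2\le(1-2s)^{-1}$.

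Expand $\mathcal R^2$ using an independent copy $v'$, with $g'=\mathbb Yv'$ and $P'=tg'g'^T$. In the integral over $w$, substitute $V=w-P-P'$. When both indicators equal one, $\|P'\|\le t\ell n\le m/8$, and so $V\succeq(m/8)I$. Put
$$\beta=tg^TV^{-1}g,\qquad\beta'=tg'^TV^{-1}g',\qquad\chi=tg^TV^{-1}g'.$$
In the following ratio the trace terms cancel. The matrix determinant lemma and $\chi^2\le\beta\beta'$ give
$$\frac{f(V+P)f(V+P')}{f(V+P+P')f(V)}=\left\{\frac{(1+\beta)(1+\beta')}{(1+\beta)(1+\beta')-\chi^2}\right\}^{(m-n-1)/2}\le(1+\chi^2)^{m/2}.$$
Consequently,
$$E_0\mathcal R^2\le E\big[e^{m\chi^2/2}\,I\{V\succeq(m/8)I,\ \|g\|^2\le\ell n\}\big],$$
where $V$ is now Wishart and independent of $(\mathbb Y,v,v')$.

Let $\zeta=v^Tv'$. We may write $g'=\zeta g+(1-\zeta^2)^{1/2}g''$, where $g,g''$ are standard normal and $g,g'',\zeta,V$ are independent. The variable $\xi=g^TV^{-1}g''/\|V^{-1}g\|$ is standard normal and independent of $\zeta$. On the event in the last display,
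$$\frac{m\chi^2}2\le mt^2\left\{\zeta^2\Big(\frac{8\ell n}m\Big)^2+\frac{64\ell n}{m^2}\,\xi^2\right\}\le s(q\zeta^2+\xi^2).$$
The required bound follows from (F3). □

*Proof of Theorem 1.* All laws below are normal and uncensored, so (C2) holds. Let $h_0$ be a large constant depending only on $\epsilon$, to be fixed in Case 2.

**Case 1: $h_n\le h_0$.** Here we use the construction of Ramdas et al. (2016). The null is $N(0,I_{p+q})$. The alternatives have identity diagonal blocks and cross-covariance $ruv^T$, where $r=\pi\rho/2$, and $u,v$ are independent and uniform on $\{\pm p^{-1/2}\}^p$ and $\{\pm q^{-1/2}\}^q$. Choose $\rho_0$ so that $r\le\min(1/2,1/\omega)$. By (F1),
$$\tau^c=\|S_{XY}\|=\frac2\pi\sqrt{pq}\,\arcsin\frac r{\sqrt{pq}}\in[\rho,r],$$
so these alternatives lie in $\mathcal P_1(\rho)$.

Let $u',v'$ be independent copies, and put $\xi=u^Tu'$ and $\zeta=v^Tv'$. By Mehler's formula, the second moment of the mixture likelihood ratio is $E(1-r^2\xi\zeta)^{-n}$. Since $2|\xi\zeta|\le(p\xi^2+q\zeta^2)/\sqrt{pq}$, (F3) gives
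$$E(1-r^2\xi\zeta)^{-n}\le Ee^{2nr^2|\xi\zeta|}\le\Big(1-\frac{2nr^2}{\sqrt{pq}}\Big)^{-1},$$
provided that $2nr^2<\sqrt{pq}$. By (A.1), $n\rho^2/\sqrt{pq}\le c_0\sqrt{h_0}$. The total variation distance is thus at most $\epsilon$ for small $c_0$.

**Case 2: $h_n>h_0$.** Now $h_n=\min(\Lambda,p/n)$ and $p>h_0$. Set
$$m=\big\lceil16\max(p/h_n,\ p^{2/3})\big\rceil,\qquad\gamma=(1-\kappa)/4.$$
For large $h_0$, we have $16n\le m\le p/2$.

*Step 1: the priors.* Independently draw a $p\times m$ standard normal matrix $\Gamma$, a vector $u\sim N(0,I_p)$, and $v$ as in Lemma 1. Given these parameters, each subject follows
$$\widetilde X=e+(\gamma/m)^{1/2}\,\Gamma\phi+(\theta/p)^{1/2}\,u\,(v^T\widetilde Y),$$
where $e\in\mathbb R^p$, $\phi\in\mathbb R^m$ and $\widetilde Y\in\mathbb R^q$ are independent standard normal vectors. The null has $\theta=0$. The alternative has a value $0<\theta\le\min\{\gamma,1/16,1/(2\omega^2)\}$ chosen below. The covariance matrix of $\widetilde X$ is
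$$\Sigma=I_p+\gamma\Gamma\Gamma^T/m+\theta uu^T/p.$$

Let $\Gamma_k$ be the $k$th row of $\Gamma$, and let $\Pi$ project onto the orthogonal complement of its column space. Consider the event $\Omega$ on which
$$\max_k\|\Gamma_k\|^2\le2m,\quad\|\Gamma\|\le3\sqrt p,\quad\|u\|^2\le2p,\quad\|\Pi u\|^2\ge p/4,\quad\sum_{k\ne l}\Sigma_{kl}^6\le M_1^2.$$
Since $p^{2/3}\le m\le p/2$, chi-squared tail bounds and (F2) show that the first four inequalities hold with probability tending to one as $p\to\infty$. The last sum has expectation $O(p^2m^{-3}+p^{-4})=O(1)$, uniformly in $\gamma,\theta\le1$. We can therefore choose $h_0$ and $M_1$, depending only on $\epsilon$, so that $\Pr(\Omega)\ge1-\epsilon/4$ under either prior.

*Step 2: the conditions hold on $\Omega$.* Let $\Delta$ be the diagonal part of $\Sigma$, and let $R=\Delta^{-1/2}\Sigma\Delta^{-1/2}$. On $\Omega$,
$$I\preceq\Delta\preceq(2-\kappa)I\preceq\kappa^{-1}I,\qquad I\preceq\Sigma\preceq(3/2+9h_n/64)I\preceq\Lambda I.$$
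Thus $\kappa I\preceq R\preceq\Lambda I$. By the Schur product theorem, every entrywise positive integer power of $R$ obeys the same bounds. So does $S_{XX}$, which by (F1) is a convex combination of these powers. Also $S_{YY}=I_q$. The cross-correlation matrix is $R_{XY}=(\theta/p)^{1/2}\Delta^{-1/2}uv^T$, and
$$\|S_{XY}\|\le\|R_{XY}\|_F\le\sqrt{2\theta}\le1/\omega.$$
This verifies (C1) and (C3).

To bound $\tau^c$, take $a=\Delta^{1/2}\Pi u/\|\Pi u\|$. Then
$$\|a\|^2\le2,\qquad a^TRa=1+\theta\|\Pi u\|^2/p\le2,\qquad a^TR_{XY}v\ge\sqrt\theta/2.$$
Because $|\arcsin z-z|\le|z|^3$ on $[-1,1]$, the matrix $S_{XX}$ is within Frobenius distance $M_1$ of $(2/\pi)R+(1-2/\pi)I$. Hence $a^TS_{XX}a\le2+2M_1$. The same inequality gives
$$a^TS_{XY}v\ge\frac2\pi\Big(\frac{\sqrt\theta}2-\|a\|\,\|R_{XY}\|_F^3\Big)\ge\frac2\pi\Big(\frac{\sqrt\theta}2-4\theta^{3/2}\Big)\ge\frac{\sqrt\theta}{2\pi}.$$
We take $\theta=8\pi^2(1+M_1)\rho^2$, which is admissible for small $\rho_0$. Then $\tau^c\ge\rho$ on $\Omega$.

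*Step 3: the mixtures are close.* We compare the mixtures over the unconditioned priors. Stack the subjects' vectors $\phi$ and $\widetilde Y$ into matrices $\Phi$ and $\mathbb Y$, and put $W=\Phi\Phi^T$ and $g=\mathbb Yv$. Integrate out $\Gamma$, $u$ and the vectors $e$. Given $(\Phi,\mathbb Y,v)$, the $p$ columns of the $X$-data matrix are then i.i.d. centered normal vectors with covariance
$$I_n+\frac\gamma m(W+tgg^T),\qquad t=\frac{m\theta}{\gamma p}.$$
The two mixtures are therefore obtained by applying the same Markov kernel to the two laws in Lemma 1, which cannot increase their distance. It remains to bound
$$\frac{t^2n^2}{m\min(n,q)}=\frac{\theta^2}{\gamma^2}\cdot\frac{mn^2}{p^2\min(n,q)}.\tag{A.2}$$

- If $n\le q$, then (A.2) is at most $\theta^2/\gamma^2$, because $m,n\le p$.
- If $p/h_n\le p^{2/3}$, then $n\le p^{2/3}$ and $m\le17p^{2/3}$, so (A.2) is at most $17\theta^2/\gamma^2$.
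- Otherwise, $m\le17p/h_n$ and $\min(n,q)=q$. By (A.1), (A.2) is at most $17c_0^2\theta^2/(\gamma^2\rho^4)$.

Thus (A.2) can be made arbitrarily small through $\rho_0$ and $c_0$. In Lemma 1, first take $\ell$ and $h_0$ large, recalling that $m\ge h_0^{2/3}$. Then take $\rho_0$ and $c_0$ small enough that the distance is at most $\epsilon/2$. Each prior puts mass at most $\epsilon/4$ outside its hypothesis class, so the two maximal errors sum to at least $1-\epsilon$. □

### A.2 The upper bound

For a pair outside the first fold, put $Z_k=\min(\widetilde X_k,\widetilde X_k')$. Almost surely, (3.1) equals $s_{X,k}I\{\min(C_k,C_k')\ge Z_k\}/\overline G_k(Z_k)^2$. Given the first fold and the lifetimes of the pair, all coordinates of $(x,y)$ are therefore independent. Their conditional variances are at most $B$, and the conditional means of $x$ and $y$ are $s_X+d_X$ and $s_Y+d_Y$, where
$$d_{X,k}=s_{X,k}\big\{G_k(Z_k)^2/\overline G_k(Z_k)^2-1\big\}\tag{A.3}$$
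and $d_Y$ is defined likewise. When $p\gg N$, the vector $d_X$ need not be small. The next lemma controls each of its fixed projections. Its proof uses a discrete form of the martingale decomposition of Gill (1980).

**Lemma 2.** *Under (C2), there is $M$, depending only on $\nu$, such that for every fixed $a\in\mathbb R^p$,*
$$E\|d_X\|^2\le Mp/N,\qquad E(a^Td_X)^2\le M\|a\|^2(1/N+p/N^2).$$
*The same bounds hold for $d_Y$, with $q$ in place of $p$.*

*Proof of Lemma 2.* The value of $M$ may change between occurrences. For a binomial variable $R$ with $r$ trials and success probability $\pi>0$, direct summation gives
$$E\frac1{R+1}\le\frac1{(r+1)\pi},\qquad E\frac1{(R+1)^2}\le E\frac2{(R+1)(R+2)}\le\frac2{(r+1)^2\pi^2}.\tag{A.4}$$

Condition on the collection $\mathcal L$ of all lifetimes. Fix a coordinate and drop its index. Let $t_1<\dots<t_J$ be the first-fold lifetimes below $Z$, and put $t_0=-\infty$ and $t_{J+1}=Z$. Among the $N-j$ first-fold subjects with lifetime above $t_j$, let $R_j$ count those with $C\ge t_j$, and let $R_j'$ count those with $C\ge t_{j+1}$. Put $\pi_j=G(t_{j+1})/G(t_j)$ and $\widehat\pi_j=R_j'/R_j$, with $\widehat\pi_j=1$ if $R_j=0$.

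Almost surely no censoring time equals a lifetime, so the Kaplan–Meier product telescopes to $\widehat G(Z)=\prod_{j=0}^J\widehat\pi_j$. Therefore
$$\widehat G(Z)-G(Z)=\sum_jw_jI(R_j>0)(\widehat\pi_j-\pi_j)+\sum_jw_jI(R_j=0)(1-\pi_j),$$
where $w_j=\prod_{i<j}\widehat\pi_i\prod_{i>j}\pi_i\in[0,1]$.

Given the censoring history before $t_j$, both $w_j$ and $R_j$ are known, and $R_j'$ is binomial with parameters $(R_j,\pi_j)$. The first sum is thus a centered martingale with variance at most $2\sum_j(1-\pi_j)E\{(R_j+1)^{-1}\mid\mathcal L\}$. By (C2), $1-\pi_j\le\{G(t_j)-G(t_{j+1})\}/\nu$. The second sum therefore lies in $[0,1/\nu]$, and its mean is at most $\sum_j(1-\pi_j)E\{(R_j+1)^{-1}\mid\mathcal L\}$.

Given $\mathcal L$, the count $R_j$ is binomial with parameters $N-j$ and $G(t_j)\ge\nu$. By (A.4), the conditional absolute bias and mean squared error of $\widehat G(Z)$ are both at most $MV$, where
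$$V=\sum_j\frac{G(t_j)-G(t_{j+1})}{N-j+1}=\int\frac{I(z<Z)}{1+r(z)}\,dP_C(z).$$
Here $P_C$ is the censoring law, and $r(z)$ counts the first-fold lifetimes above $z$.

For $G\in[\nu,1]$ and $g\in[0,1]$, we have
$$\left|\frac{G^2}{\max(g,\nu/2)^2}-1+\frac{2(g-G)}G\right|\le M(g-G)^2.$$
This follows from Taylor's theorem if $g\ge\nu/2$, and from $|g-G|\ge\nu/2$ otherwise. Restoring the index, we obtain
$$|E(d_{X,k}\mid\mathcal L)|+E(d_{X,k}^2\mid\mathcal L)\le MV_k.$$

Unconditionally, $r(z)$ is binomial with parameters $N$ and $\Pr(\widetilde X_k>z)$. It is independent of $Z_k$, and $\Pr(Z_k>z)=\Pr(\widetilde X_k>z)^2$. Hence (A.4) and Jensen's inequality give $EV_k\le1/N$ and $EV_k^2\le2/N^2$. The first assertion follows.

Given $\mathcal L$, the $d_{X,k}$ are independent, because each depends only on the censoring times in coordinate $k$. Separating the conditional variance and mean, we get
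$$E(a^Td_X)^2\le M\sum_ka_k^2EV_k+M\|a\|^2\sum_kEV_k^2,$$
which proves the second assertion. □

The next lemma is a matrix counterpart of the flattening lemma of Diakonikolas and Kane (2016). Its proof is a two-point version of the exchangeability argument in Mourtada and Rosasco (2022).

**Lemma 3.** *We have $E\overline K\le16Bp(1+Bp/N)$ and $E\overline L\le16Bq(1+Bq/N)$.*

*Proof of Lemma 3.* Condition on the first fold, and put $\mu=N+Bp$. Let $\mathbb X$ have as rows $x_1^T$, $x_2^T$ and the $N$ vectors from the second fold. These rows are i.i.d. The matrix $H=\mathbb X(\mu I+\mathbb X^T\mathbb X)^{-1}\mathbb X^T$ satisfies $0\preceq H\preceq I$, so
$$\sum_jH_{1j}^2\le H_{11}\le Bp/\mu.$$
By exchangeability, $EH_{12}^2\le Bp/(\mu N)$.

Let $Q$ be the $2\times2$ matrix with entries $x_i^TA_Xx_j/\mu$, for $i,j\le2$. By the Woodbury identity, the leading $2\times2$ block of $H$ is $I-(I+Q)^{-1}$. Thus $H_{12}=Q_{12}/\det(I+Q)$. Since $Q\succeq0$ and $Q_{11},Q_{22}\le1$, the determinant lies in $[1,4]$. It follows that
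$$E\overline K=\mu^2EQ_{12}^2\le16\mu^2EH_{12}^2\le16Bp\mu/N.$$
The argument for $\overline L$ is identical. □

**Lemma 4.** *Let $z_1,\dots,z_N$, $N\ge2$, be i.i.d. in a Euclidean space, with $\|z_1\|^2\le b_0$ and $\vartheta=\|Ez_1\|^2>0$. Let $U_r$ be the average of $\langle z_i,z_j\rangle^r$ over $i<j$. If $0<\eta<1$ and $N^2\vartheta\ge b_0/\eta^2$, then*
$$\Pr\left\{\binom N2U_1^2+U_2\ge\frac{\eta^2N^2\vartheta^2}{16}\right\}\ge1-32\eta.$$

*Proof of Lemma 4.* Put $\sigma^2=E\langle z_1,z_2\rangle^2=\|E(z_1z_1^T)\|_F^2$. Then $E\langle z_1,Ez_1\rangle^2\le\vartheta\sigma$. The variance formula for U-statistics gives $\operatorname{Var}(U_1)\le4\vartheta\sigma/N+4\sigma^2/N^2$. By Chebyshev's inequality,
$$\sigma\le\eta N\vartheta\quad\Rightarrow\quad\Pr(U_1\ge\vartheta/2)\ge1-32\eta.\tag{A.5}$$
Since $\binom N2\ge N^2/4$, this proves the lemma when $\sigma\le\eta N\vartheta$.

Suppose that $\sigma>\eta N\vartheta$, and consider the vectors $z_i\otimes z_i$. For them, $U_1$ becomes $U_2$, $\vartheta$ becomes $\sigma^2$, and $\sigma$ becomes $(E\langle z_1,z_2\rangle^4)^{1/2}\le b_0\sigma$. The hypothesis of (A.5) holds for these vectors, because $b_0\le\eta^2N^2\vartheta<\eta N\sigma$. Hence $U_2\ge\sigma^2/2\ge\eta^2N^2\vartheta^2/2$ with probability at least $1-32\eta$. □

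*Proof of Theorem 2.* Let $\mathcal D_1$ denote the first fold, and $\mathcal D$ the first two folds. Under independence and given $\mathcal D$, the $y_i$ are i.i.d. and independent of the $x_i$. They are also symmetric, since exchanging the two subjects in a pair changes the sign of (3.1). The joint law is thus invariant under signed permutations of the $y_i$, which proves the assertion on the level.

Now take a law in $\mathcal P_1(\rho)$, and set $\eta=\epsilon/40$. Below, $c$ and $M$ are positive constants depending only on $(\epsilon,\kappa,\nu)$. For $M_0\ge10$, we have $N\ge n/10$, and so
$$N\ge\max(\sqrt p,q),\qquad1/N+p/N^2\le20\rho^2/M_0.\tag{A.6}$$

*Step 1: whitening retains the signal.* Choose $a,b$ with $a^TS_{XX}a=b^TS_{YY}b=1$ and $a^TS_{XY}b\ge\rho$. By (C1), $\|a\|^2,\|b\|^2\le1/\kappa$. Let $\Theta=E(xy^T\mid\mathcal D_1)$. The conditional independence noted before (A.3) gives
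$$\Theta=E\{(s_X+d_X)(s_Y+d_Y)^T\mid\mathcal D_1\}.$$
By Lemma 2, (A.6) and the Cauchy–Schwarz inequality, $E|a^T(\Theta-S_{XY})b|\le M\rho/\sqrt{M_0}$. For large $M_0$, it follows that $a^T\Theta b\ge\rho/2$ with probability at least $1-\eta$. Moreover,
$$E(a^TA_X^{-1}a)\le\|a\|^2+E(a^Tx)^2\le(1+B)\|a\|^2+2+2E(a^Td_X)^2\le M,$$
and similarly for $b^TA_Y^{-1}b$. By Markov's inequality, with probability at least $1-3\eta$,
$$\vartheta:=\|A_X^{1/2}\Theta A_Y^{1/2}\|_F^2\ge\frac{(a^T\Theta b)^2}{(a^TA_X^{-1}a)(b^TA_Y^{-1}b)}\ge c\rho^2.\tag{A.7}$$

*Step 2: the statistic is large.* Condition on $\mathcal D$, and let $z_i=A_X^{1/2}x_iy_i^TA_Y^{1/2}$, with the Frobenius inner product. Then $\langle z_i,z_j\rangle=K_{ij}L_{ij}$, $\|z_i\|_F^2\le B^2pq$ and $\|E(z_i\mid\mathcal D)\|_F^2=\vartheta$. On the event (A.7), (A.1) gives $N^2\vartheta\ge cM_0^2pq$, so Lemma 4 applies for large $M_0$. With overall probability at least $1-35\eta$,
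$$T\ge cn^2\rho^4\ge cM_0^2\,pqh_n.\tag{A.8}$$

*Step 3: the critical value is small.* Let $\Sigma_x=E(xx^T\mid\mathcal D_1)$. Since $0\preceq A_X\preceq I$,
$$E(\overline K\mid\mathcal D)=\|A_X^{1/2}\Sigma_xA_X^{1/2}\|_F^2\le\|\Sigma_x\|_F^2.$$
Also,
$$0\preceq\Sigma_x\preceq2S_{XX}+2E(d_Xd_X^T\mid\mathcal D_1)+BI.$$
Condition (C3) and $\operatorname{tr}(S_{XX})=p$ give $\|S_{XX}\|_F^2\le\Lambda p$. Thus Lemma 2 and (A.6) imply
$$E\big(\overline K^{1/2}\big)\le E\|\Sigma_x\|_F\le2\sqrt{\Lambda p}+Mp/N+B\sqrt p\le M\sqrt{\Lambda p}.$$
Lemma 3 gives the further bound $E(\overline K^{1/2})\le M\{p(1+p/N)\}^{1/2}$. Together these yield $E(\overline K^{1/2})\le M\sqrt{ph_n}$. Lemma 3 and (A.6) also give $E\overline L\le Mq$. By Markov's inequality, with probability at least $1-2\eta$,
$$\overline K\,\overline L\le Mpqh_n.\tag{A.9}$$

For $M_0$ large in terms of $(\alpha,\epsilon,\kappa,\nu)$, (A.8) and (A.9) imply (3.2). The power is therefore at least $1-37\eta\ge1-\epsilon$. □
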